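# On the likelihood ratio test process in gene mapping: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabier and Delmas found the limits of the score process, the likelihood ratio test process and its supremum for a chromosome carrying several genes with small effects. Their proof rests on empirical process theory for non identifiable mixtures and on contiguity. We give a short proof that uses neither. The mixture is compared with the Gaussian density having the same location and scale parameters, so that only a function of one real variable has to be expanded. No rate of convergence and no information matrix is required, and the null hypothesis and the local alternatives are treated together. The argument gives weak convergence of the whole likelihood ratio test process. It also covers several markers, epistasis, selective genotyping and interference.

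**AMS 2000 subject classifications:** Primary 62F03, 62F05; secondary 60G15.

**Keywords and phrases:** Likelihood ratio test, Mixture model, Gaussian process, Interval mapping, Selective genotyping.

## 1. Introduction and background

### 1.1. Preliminaries

A gene acting on a measurable trait is called a Quantitative Trait Locus (QTL). To find such genes, one computes a likelihood ratio test (LRT) at every position of a chromosome and keeps the largest value. Rabier and Delmas [15] obtained the limiting law of this maximum in the presence of any finite number of small QTLs. This is their main result (Theorem 4.1 of [15]), and our purpose is to prove it in a simpler way.

### 1.2. The genetic model

In a backcross population, the genome of an individual is a process $X(t)\in\{-1,1\}$ indexed by the chromosome $[0,T]$. Following Haldane [9], $X(0)$ is a uniform random sign, and $X$ changes sign at the points of an independent Poisson process of rate one. Thus $X$ and $-X$ have the same law, and

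$$\mathbb E\{X(t)X(t')\}=\rho(t,t'):=e^{-2|t-t'|}.$$

Under the local alternative $H_{a\vec t^\star}$, there are $m$ QTLs, at positions $t_s^\star$ and with effects $a_s/\sqrt n$. The trait is

$$Y=\mu_0+\frac{G}{\sqrt n}+\sigma_0\,\varepsilon,\qquad G=\sum_{s=1}^m a_sX(t_s^\star),\tag{1.1}$$

where $\varepsilon$ is standard normal and independent of $X$. The null hypothesis $H_0$ is the case $G=0$. The genome is read only at markers $0=t_1<\dots<t_K=T$. The data are $n$ independent copies of $(Y,\xi)$, where $\xi=(X(t_1),\dots,X(t_K))$.

### 1.3. Mixture model

The Interval Mapping of Lander and Botstein [10] fits a single QTL at each position $t$, whatever the true value of $m$. Put $x(t)=\mathbb E\{X(t)\mid\xi\}$, and write $f_{(\mu,\sigma)}$ for the normal density with mean $\mu$ and variance $\sigma^2$. Up to a factor free of $\theta=(q,\mu,\sigma)$, the fitted likelihood of one observation is

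$$L_t(\theta)=\frac{1+x(t)}2\,f_{(\mu+q,\sigma)}(Y)+\frac{1-x(t)}2\,f_{(\mu-q,\sigma)}(Y).\tag{1.2}$$

Let $\Lambda_n(t)$ and $S_n(t)$ be the LRT and score statistics for "$q=0$". For fixed $t$, the approximation of $\Lambda_n(t)$ by $S_n^2(t)$ is classical. The difficulty is to pass to the supremum over $t$, a parameter that is not identifiable when $q=0$.

### 1.4. Some background on the LRT process

Chen and Chen [6] established consistency of the maximum likelihood estimators and the null limit of the LRT for interval mapping. Chang et al. [5] studied the associated score test. Azaïs et al. [2] treated the model above under $H_0$ and for $m=1$. The linear formula (5.1) for $x(t)$, and its use with the continuous mapping theorem, are due to them. Their treatment of the supremum relies on the empirical process results of Gassiat [8] and Azaïs et al. [3, 4]. Rabier and Delmas [15] take this expansion of the supremum from [2] and carry it over to general $m$. For this they use the true likelihood, a mixture with $2^m$ components, together with differentiability in quadratic mean and Le Cam's first lemma.

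Liu et al. [11] deal with location-scale families and unbounded parameter sets, which we do not consider. They prove consistency, $\sqrt n$ rates, and the limit of the LRT under the null hypothesis and under one local QTL. Their model excludes double recombination, so that two marker classes are unmixed samples. Their consistency argument uses these classes, which are not available in Haldane's model.

General theorems on parameters present only under the alternative are given by Andrews [1] and Ekvall et al. [7]. There, uniform consistency and a uniform quadratic expansion in all the identifiable parameters are hypotheses to be checked, and the proofs go through a uniform $\sqrt n$ rate.

### 1.5. First contribution: a short proof of the main theorem

We compare $L_t(q,\mu,\sigma)$ with $L_t(0,\mu,\sigma)$ rather than with the true density. Their ratio is

$$e^{-b^2/2}\{\cosh(bR)+x(t)\sinh(bR)\},\qquad b=\frac q\sigma,\quad R=\frac{Y-\mu}{\sigma}.\tag{1.3}$$

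The function $u\mapsto\log(\cosh u+x\sinh u)$ has a third derivative bounded by one, for every $x\in[-1,1]$. Uniformity in $t$ therefore costs nothing. Once the estimators are known to be consistent, it only remains to maximize a quadratic in one variable. The alternative needs no separate treatment, since it is a shift of $Y$ of order $n^{-1/2}$.

Two classical ideas are borrowed. Consistency comes from the covering argument of Wald [18]. Bounding a likelihood ratio on both sides, by freezing the nuisance parameters at each of their two estimates, is a device from profile likelihood theory: see Murphy and van der Vaart [12], and Song et al. [17] for a version that is uniform in a non identifiable parameter. Both arguments are written out below. The only results on convergence in probability or in law that we take for granted are the law of large numbers, the finite-dimensional central limit theorem, Slutsky's lemma and the continuous mapping theorem.

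### 1.6. Second contribution: one argument for the extra models

Rabier and Delmas [15] also consider several markers, interactions between QTLs (epistasis), selective genotyping (following Rabier [14]) and interference (following Rebaï et al. [16] and Rabier [13]). Our treatment of the LRT applies unchanged to all these models. Only the limit of the score at the markers has to be recomputed.

## 2. Roadmap

The paper contains two statements:

- Theorem 3.1: two genetic markers (the main theorem of [15]);
- Theorem 4.1: several markers, epistasis, selective genotyping and interference.

Both are proved in Section 5.

## 3. Two genetic markers

Let $K=2$, so that $t_1=0$ and $t_2=T$. Put $r=(1-\rho)/2$, $\bar r=1-r$ and $Q_t^{u,u'}=\mathbb P\{X(t)=1\mid\xi=(u,u')\}$. The Markov property and the sign symmetry give

$$Q_t^{1,1}=\frac{\bar r(t_1,t)\,\bar r(t,t_2)}{\bar r(t_1,t_2)},\qquad Q_t^{1,-1}=\frac{\bar r(t_1,t)\,r(t,t_2)}{r(t_1,t_2)},\qquad Q_t^{-u,-u'}=1-Q_t^{u,u'}.$$

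We define the continuous functions

$$\alpha(t)=Q_t^{1,1}-Q_t^{-1,1},\qquad\beta(t)=Q_t^{1,1}-Q_t^{1,-1}.$$

The parameter $\theta$ ranges over a compact set $\Theta\subset\mathbb R^2\times(0,\infty)$ containing $\theta_0=(0,\mu_0,\sigma_0)$. With $l_t^n$ the sum of $\log L_t$ over the sample,

$$S_n(t)=\frac{\partial_q l_t^n(\theta_0)}{\sqrt{\mathbb V_{H_0}\{\partial_q l_t^n(\theta_0)\}}},\qquad\Lambda_n(t)=2\Big\{\max_{\Theta}l_t^n-\max_{\Theta\cap\{q=0\}}l_t^n\Big\}.$$

The test is two-sided, that is, $q$ is free to move near $\theta_0$. Precisely, for some $\eta>0$,

$$\theta=(q,\mu,\sigma)\in\Theta\ \text{ and }\ |\theta-\theta_0|<\eta\quad\Longrightarrow\quad[-\eta,\eta]\times\{(\mu,\sigma)\}\subset\Theta.\tag{3.1}$$

This holds when $\theta_0$ is interior to $\Theta$, as is tacitly assumed in [15], where the model at fixed $t$ is taken to be regular. Some convention of this kind is necessary, since $\Lambda_n\equiv0$ if $\Theta\subset\{q=0\}$. Condition (3.1) also allows $\mu$ or $\sigma$ to be known.

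**Notations 3.1.** *The symbol $\Rightarrow$ stands for weak convergence in $C[0,T]$ with the uniform norm, $\overset{F.d.}{\to}$ for convergence of the finite-dimensional laws, and $\overset{\mathcal L}{\to}$ for convergence in law. The standard normal density is $\varphi$.*

**Theorem 3.1.** *Under $H_0$ and under $H_{a\vec t^\star}$, as $n\to\infty$,*

$$\sup_{t\in[0,T]}|\Lambda_n(t)-S_n^2(t)|\to0\ \text{ in probability},\qquad S_n(.)\Rightarrow Z(.),\qquad\Lambda_n(.)\Rightarrow Z^2(.).$$

*In particular, $\Lambda_n(.)\overset{F.d.}{\to}Z^2(.)$ and $\sup\Lambda_n(.)\overset{\mathcal L}{\to}\sup Z^2(.)$. Here*

$$Z(t)=\frac{\alpha(t)Z(t_1)+\beta(t)Z(t_2)}{\sqrt{\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t_1,t_2)}},\tag{3.2}$$

*and $(Z(t_1),Z(t_2))$ is a Gaussian vector with unit variances, covariance $\rho(t_1,t_2)$ and means*

- *$\mathbb EZ(t_k)=0$ under $H_0$,*
- *$\mathbb EZ(t_k)=\sum_{s=1}^m a_s\,\rho(t_k,t_s^\star)/\sigma_0$ under $H_{a\vec t^\star}$.*

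The proof occupies Section 5.1. By (3.2), $Z$ has unit variance, and its mean function is the same interpolation of the two marker means. The statement thus contains all of Theorem 4.1 of [15]. It adds the uniform approximation and the functional convergence of $\Lambda_n$.

## 4. Several markers and extra models

We now allow the following changes, separately or together.

*Markers.* The number $K\ge2$ is arbitrary. For $t$ in a marker interval $[t^\ell,t^r]$, the coefficients $\alpha(t),\beta(t)$ are those of Section 3 with $(t^\ell,t^r)$ in place of $(t_1,t_2)$. Under interference, they are instead $\alpha(t)=(t^r-t)/(t^r-t^\ell)$ and $\beta(t)=1-\alpha(t)$.

*Trait.* In (1.1), $G$ is any bounded random variable such that $(G,\xi)$ is independent of $\varepsilon$ and has a law that does not depend on $n$.

*Genotyping.* The markers are read only if $Y\in J$, where $J$ is a fixed Borel set of positive Lebesgue measure. The other individuals receive the weights $1/2$ and $1/2$. The fitted likelihood is then (1.2) with

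$$x(t)=\{\alpha(t)X(t^\ell)+\beta(t)X(t^r)\}\,1_{Y\in J}.\tag{4.1}$$

**Theorem 4.1.** *Let $\kappa=\mathbb E(\varepsilon^2\,1_{\mu_0+\sigma_0\varepsilon\in J})$. The convergences of Theorem 3.1 hold in this setting. The limit $Z$ is interpolated as in (3.2) on each marker interval, and $(Z(t_1),\dots,Z(t_K))$ is Gaussian with*

$$\operatorname{Cov}\{Z(t_k),Z(t_{k'})\}=\rho(t_k,t_{k'}),\qquad\mathbb EZ(t_k)=\frac{\sqrt\kappa}{\sigma_0}\,\mathbb E\{GX(t_k)\}.$$

See Section 5.2 for the proof. The remaining limit theorems of [15] are special cases.

- **Several markers** (their Theorem 5.1). Take $J=\mathbb R$, so that $\kappa=1$, and keep $G$ as in (1.1).
- **Selective genotyping** (their Theorem 7.1). Take $J=\mathbb R\setminus[S_-,S_+]$ and put $z_\pm=(S_\pm-\mu_0)/\sigma_0$. Integration by parts gives $\kappa=\mathbb P_{H_0}(Y\in J)+z_+\varphi(z_+)-z_-\varphi(z_-)$, which is their $\mathcal A/\sigma^2$. The reverse design $J=[S_-,S_+]$, with $S_-<S_+$, gives one minus this value (their Lemma 7.2).
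- **Interference** (their Theorem 8.1). The QTLs lie in distinct marker intervals, and $X(t_s^\star)$ is replaced in $G$ by a sign $U(t_s^\star)$. Given $\xi$, these signs are independent with means $\alpha(t_s^\star)X(t_s^{\star\ell})+\beta(t_s^\star)X(t_s^{\star r})$. Hence $\mathbb E\{U(t_s^\star)X(t_k)\}=\alpha(t_s^\star)\rho(t_k,t_s^{\star\ell})+\beta(t_s^\star)\rho(t_k,t_s^{\star r})$.
- **Epistasis** (their Theorems 6.1, 7.2 and 8.2). Add to $G$ a linear combination of products of two QTL genotypes. Reversing all signs preserves the joint law of the genotypes, so a product of three of them has mean zero. Thus $\mathbb E\{GX(t_k)\}$ is unchanged.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

After some preliminaries, we study in turn:

- the score process;
- the consistency of the estimators;
- the LRT process.

#### 5.1.1. Preliminaries

Replacing $Y$ by $(Y-\mu_0)/\sigma_0$ and $G$ by $G/\sigma_0$, and transforming $\Theta$ accordingly, changes neither $S_n$ nor $\Lambda_n$. We may therefore assume that $\theta_0=(0,0,1)$ and $Y=\varepsilon+G/\sqrt n$.

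We write $\mathbb P_n$ for the average over the $n$ individuals, and $\mathbb E_0$ for the expectation under $H_0$. **All $o_P$ and $O_P$ terms are uniform in $t$**: they are bounded in absolute value by a random variable of that order which does not depend on $t$.

First,

$$x(t)=\alpha(t)X(t_1)+\beta(t)X(t_2),\tag{5.1}$$

because both sides are odd in $\xi$ and equal $2Q_t^{1,\pm1}-1$ at $\xi=(1,\pm1)$. Let $v(t)=\mathbb E_0\{x^2(t)Y^2\}$. As $Y$ and $\xi$ are independent under $H_0$,

$$v(t)=\mathbb E\,x^2(t)=\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t_1,t_2).$$

By the Cauchy–Schwarz inequality, $v(t)\ge[\mathbb E\{x(t)X(t_1)\}]^2=\rho^2(t,t_1)\ge e^{-4T}$. So we have

$$x(.)\text{ is continuous},\qquad|x(t)|\le1,\qquad\mathbb E_0\{x(t)\mid Y\}=0,\qquad\inf_t v(t)>0.\tag{5.2}$$

Next, if $F(Y,\xi)$ is measurable and $|F|$ is bounded by a polynomial in $|Y|$, then

$$\mathbb P_nF=\mathbb E_0F+o_P(1).\tag{5.3}$$

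Indeed, $G$ is bounded, so $\mathbb EF=\mathbb E\int F(y,\xi)\,\varphi(y-G/\sqrt n)\,dy$ tends to $\mathbb E_0F$ by dominated convergence. The same holds for $F^2$, so the variance of $\mathbb P_nF$ is $O(1/n)$.

#### 5.1.2. Study of the score process

Since $\partial_q\log L_t(\theta_0)=x(t)Y$, we have

$$\sqrt{v(t)}\,S_n(t)=\sqrt n\,\mathbb P_n\{x(t)Y\}.\tag{5.4}$$

At a marker, this reads

$$S_n(t_k)=\sqrt n\,\mathbb P_n\{\varepsilon X(t_k)\}+\mathbb P_n\{GX(t_k)\}.$$

Apply the bivariate central limit theorem to the first term and the law of large numbers to the second. As $\mathbb E\{GX(t_k)\}=\sum_s a_s\rho(t_k,t_s^\star)$, we get $(S_n(t_1),S_n(t_2))\overset{\mathcal L}{\to}(Z(t_1),Z(t_2))$.

By (5.1), $S_n(.)$ is the image of this vector under the continuous linear map $\mathbb R^2\to C[0,T]$ given by (3.2). Hence $S_n(.)\Rightarrow Z(.)$.

We also record that

$$S_n(t)=O_P(1),\qquad\sqrt n\,\mathbb P_n\,x(t)=O_P(1),\qquad\mathbb P_n\{x^2(t)Y^2\}=v(t)+o_P(1).\tag{5.5}$$

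The first relation has just been proved. For the others, substitute (5.1). Only the bounded coefficients $\alpha,\beta$ depend on $t$, each $\sqrt n\,\mathbb P_nX(t_k)$ has second moment one, and (5.3) applies to $Y^2$ and $X(t_1)X(t_2)Y^2$.

From here on, we use nothing about the genetic model beyond (5.2)–(5.5).

#### 5.1.3. Consistency of the estimators

Let $\lambda_{t,\theta}=\log\{L_t(\theta)/\varphi(Y)\}$. It is continuous on the compact set $[0,T]\times\Theta$. Since $L_t(\theta)$ lies between its two components $f_\pm=f_{(\mu\pm q,\sigma)}(Y)$, we have $|\lambda_{t,\theta}|\le C(1+Y^2)$ for a constant $C$.

We claim that $\mathbb E_0\lambda_{t,\theta}<0$ for $\theta\ne\theta_0$. By (5.2), $\mathbb E_0\{L_t(\theta)\mid Y\}=(f_++f_-)/2$, so that $\mathbb E_0\exp(\lambda_{t,\theta})=1$. Jensen's inequality proves the claim unless $L_t(\theta)=\varphi(Y)$ almost surely. In that case $L_t(\theta)$ equals its conditional expectation given $Y$, that is, $x(t)(f_+-f_-)=0$ almost surely. Now $x(t)\neq0$ with positive probability, and for $q\ne0$ the equality $f_+=f_-$ holds only at $Y=\mu$. Therefore $q=0$. Then $f_{(\mu,\sigma)}=\varphi$, and $\theta=\theta_0$.

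By dominated convergence, every $(t,\theta)$ with $\theta\ne\theta_0$ has an open neighbourhood $W$ in $[0,T]\times\Theta$ such that $\mathbb E_0\sup_W\lambda<0$. Given $\delta>0$, finitely many of these neighbourhoods cover the compact set $\{(t,\theta):|\theta-\theta_0|\ge\delta\}$. Apply (5.3) to each of the corresponding functions $\sup_W\lambda$. With probability tending to one, $\mathbb P_n\lambda_{t,\theta}<0$ on this whole set, whereas $\mathbb P_n\lambda_{t,\theta_0}=0$.

Consequently, any maximizer $\hat\theta_t=(\hat q_t,\hat\mu_t,\hat\sigma_t)$ of $l_t^n$ on $\Theta$, and any maximizer $(0,\tilde\mu,\tilde\sigma)$ on $\Theta\cap\{q=0\}$, satisfy

$$\hat\theta_t=\theta_0+o_P(1),\qquad(0,\tilde\mu,\tilde\sigma)=\theta_0+o_P(1).\tag{5.6}$$

#### 5.1.4. Study of the LRT process

For $|x|\le1$, let $\Gamma(u)=\log(\cosh u+x\sinh u)$. Then $\Gamma(0)=0$, $\Gamma'(0)=x$, $|\Gamma'|\le1$ and $\Gamma''=1-\Gamma'^2$. It follows that $|\Gamma'''|=2|\Gamma'|(1-\Gamma'^2)\le1$, and Taylor's formula gives

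$$\big|2\Gamma(u)-2xu-(1-x^2)u^2\big|\le|u|^3/3\qquad(u\in\mathbb R).$$

Recall that $b=q/\sigma$ and $R=(Y-\mu)/\sigma$, and put $h=\sqrt n\,b$. Taking logarithms in (1.3) and summing over the sample, we obtain

$$D_t(q,\mu,\sigma):=2\{l_t^n(q,\mu,\sigma)-l_t^n(0,\mu,\sigma)\}=2hA-h^2B,\tag{5.7}$$

where $A$ and $B$ depend on $(t,\theta)$ and satisfy

$$A=\sqrt n\,\mathbb P_n\{x(t)R\},\qquad\big|B-\mathbb P_n\{1-R^2+x^2(t)R^2\}\big|\le\frac{|b|}3\,\mathbb P_n|R|^3.$$

Let us evaluate $A$ and $B$ at any point $\theta=\theta_0+o_P(1)$, which may depend on $t$ and on the data. By (5.4) and (5.5),

$$A=\frac{\sqrt{v(t)}\,S_n(t)-\mu\sqrt n\,\mathbb P_n\,x(t)}{\sigma}=\sqrt{v(t)}\,S_n(t)+o_P(1).\tag{5.8}$$

Moreover $b=o_P(1)$, and $|R-Y|\le o_P(1)(1+|Y|)$ with the same factor for all individuals. By (5.3), this gives $\mathbb P_n|R^2-Y^2|=o_P(1)$ and $\mathbb P_n|R|^3=O_P(1)$. Hence

$$B=1-\mathbb P_nY^2+\mathbb P_n\{x^2(t)Y^2\}+o_P(1)=v(t)+o_P(1).\tag{5.9}$$

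Now set $\tilde q_t=\tilde\sigma S_n(t)/\sqrt{n\,v(t)}$, which is $o_P(1)$. By (3.1) and (5.6), with probability tending to one, the points $(\tilde q_t,\tilde\mu,\tilde\sigma)$ and $(0,\hat\mu_t,\hat\sigma_t)$ belong to $\Theta$ for every $t$. Using the first as a competitor in the unconstrained maximum, and the second in the constrained one, we find

$$D_t(\tilde q_t,\tilde\mu,\tilde\sigma)\ \le\ \Lambda_n(t)\ \le\ D_t(\hat q_t,\hat\mu_t,\hat\sigma_t).$$

By (5.6), formulae (5.8) and (5.9) apply on both sides.

- On the left, $h=S_n(t)/\sqrt{v(t)}=O_P(1)$, so $2hA-h^2B=S_n^2(t)+o_P(1)$.
- On the right, $B>0$ for all $t$ with probability tending to one. Whatever the size of $h$, we then have $2hA-h^2B\le A^2/B=S_n^2(t)+o_P(1)$.

This proves that $\sup_t|\Lambda_n(t)-S_n^2(t)|\to0$ in probability.

The paths of $\Lambda_n$ are continuous, because $l_t^n(\theta)$ is jointly continuous and both maxima are taken over fixed compact sets. Slutsky's lemma then gives $\Lambda_n(.)\Rightarrow Z^2(.)$. Evaluation at finitely many points and the supremum are continuous on $C[0,T]$, which yields the last two assertions. $\square$

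### 5.2. Proof of Theorem 4.1

We standardize as before, transforming $J$ as well. It is enough to check (5.2)–(5.5) and to find the limit of $S_n$, since Sections 5.1.3 and 5.1.4 then apply as they stand.

#### 5.2.1. Preliminaries

The function $x(.)$ of (4.1) is bounded by one. It is continuous, since both formulae at a marker give $X(t_k)1_{Y\in J}$. Independence of $Y$ and $\xi$ under $H_0$ gives $\mathbb E_0\{x(t)\mid Y\}=0$ and

$$v(t)=\mathbb E_0\{x^2(t)Y^2\}=\kappa\,\{\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t^\ell,t^r)\}.$$

Here $\kappa>0$. The last factor is at least $e^{-4T}$ for Haldane's coefficients, and at least $1/2$ under interference. This proves (5.2). The proofs of (5.3) and (5.4) are unchanged.

#### 5.2.2. Study of the score process

Let $g(y)$ be either $1_J(y)$ or $y\,1_J(y)$, and put $\psi(u)=\int g(y)\varphi(y-u)\,dy$. This function is smooth, with $\psi'(0)=\int y\,g(y)\varphi(y)\,dy$. Since $\mathbb E\xi=0$ and $G$ is bounded,

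$$\sqrt n\,\mathbb E\{g(Y)\xi\}=\sqrt n\,\mathbb E\big[\{\psi(G/\sqrt n)-\psi(0)\}\,\xi\big]\longrightarrow\psi'(0)\,\mathbb E(G\xi).$$

By the dominated convergence argument used for (5.3), the vector $g(Y)\xi$ has bounded third absolute moments, and its covariance matrix tends to $(\int g^2\varphi)\,\Sigma$, where $\Sigma_{kk'}=\rho(t_k,t_{k'})$. Lyapunov's central limit theorem therefore yields

$$\sqrt n\,\mathbb P_n\{g(Y)\xi\}\ \overset{\mathcal L}{\to}\ \mathcal N\Big(\psi'(0)\,\mathbb E(G\xi),\ \big(\textstyle\int g^2\varphi\big)\,\Sigma\Big).$$

For $g(y)=y\,1_J(y)$, we have $\psi'(0)=\int g^2\varphi=\kappa$, and the left side is $\sqrt\kappa\,(S_n(t_k))_{k\le K}$. This gives the stated limit at the markers. Interpolation is a continuous linear map $\mathbb R^K\to C[0,T]$, so $S_n(.)\Rightarrow Z(.)$, and the first relation of (5.5) holds.

The second relation of (5.5) follows from the choice $g=1_J$. The third follows from (5.3), applied to the finitely many functions $X(t_k)X(t_{k'})Y^2\,1_{Y\in J}$. $\square$

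## References

[1] ANDREWS, D.W.K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. *Econometrica*, **69** 683-734.

[2] AZAÏS, J.M., DELMAS, C., RABIER, C.E. (2014). Likelihood ratio test process for Quantitative Trait Locus detection. *Statistics*, **48(4)** 787-801.

[3] AZAÏS, J.M., GASSIAT, E., MERCADIER, C. (2006). Asymptotic distribution and local power of the likelihood ratio test for mixtures. *Bernoulli*, **12(5)** 775-799.

[4] AZAÏS, J.M., GASSIAT, E., MERCADIER, C. (2009). The likelihood ratio test for general mixture models with possibly structural parameter. *ESAIM Probab. Stat.*, **13** 301-327.

[5] CHANG, M.N., WU, R., WU, S.S., CASELLA, G. (2009). Score statistics for mapping quantitative trait loci. *Stat. Appl. Genet. Mol. Biol.*, **8(1)** 16.

[6] CHEN, Z., CHEN, H. (2005). On some statistical aspects of the interval mapping for QTL detection. *Statistica Sinica*, **15** 909-925.

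[7] EKVALL, K.O., HÖSSJER, O., BOTTAI, M., ALBIN, J.M.P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

[8] GASSIAT, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. Henri Poincaré (B)*, **38(6)** 897-906.

[9] HALDANE, J.B.S. (1919). The combination of linkage values and the calculation of distance between the loci of linked factors. *Journal of Genetics*, **8** 299-309.

[10] LANDER, E.S., BOTSTEIN, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, **121** 185-199.

[11] LIU, G., LI, P., LIU, Y., PU, X. Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. arXiv:2507.14253.

[12] MURPHY, S.A., VAN DER VAART, A.W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.*, **95** 449-465.

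[13] RABIER, C.E. (2014). On Quantitative Trait Locus mapping with an interference phenomenon. *TEST*, **23(2)** 311-329.

[14] RABIER, C.E. (2013). On stochastic processes for Quantitative Trait Locus mapping under selective genotyping. *Statistics*, DOI: 10.1080/02331888.2013.858720.

[15] RABIER, C.E., DELMAS, C. On gene mapping with the mixture model and the extremes. Preprint.

[16] REBAÏ, A., GOFFINET, B., MANGIN, B. (1995). Comparing power of different methods for QTL detection. *Biometrics*, **51** 87-99.

[17] SONG, R., KOSOROK, M.R., FINE, J.P. (2009). On asymptotically optimal tests under loss of identifiability in semiparametric models. *The Annals of Statistics*, **37(5A)** 2409-2444.

[18] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20** 595-601.
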